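\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\strnim}{\textsc{StrNim}}
\newcommand{\nim}{\textsc{Nim}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{\textbf{Random StrNim: when Bouton's formula survives merging}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \strnim, two players delete repetitions of a character from a string, and runs may merge as a result.
We ask how often the Grundy value still equals the nim-sum of the run lengths.
For a uniformly random string of length $n$ over $q$ characters, this formula fails with probability $O(n/q^2)$.
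The failure probabilities at lengths $n$ and $n-2$ both tend to zero if and only if $q/\sqrt n\to\infty$.
If positions are counted up to renaming of characters, the formula holds for almost all of them.
Over a fixed alphabet, the proportion of $\PP$-positions, averaged over lengths, tends to zero.
\end{abstract}

\section{Introduction}

\nim{} is played on heaps of tokens, and Bouton~\cite{bouton} showed that its winner is determined by the nim-sum of the heap sizes.
Mizuno, Yoshinaka and Shinohara~\cite{mys} extended it to the game \strnim, where the heaps are the runs of a string.
Two runs of the same character merge once everything between them is gone, and this breaks Bouton's formula.
For instance, the second player wins on $\texttt{abba}$ and on $\texttt{aabaa}$, although the nim-sums of the run lengths are $2$ and $1$.

A characterization like Bouton's is set as a goal in~\cite{mys}, where several families are solved, including complementary palindromes, strings whose runs all have length one, and prefixes of the Thue--Morse string.
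The strings $\texttt{a}^i\texttt{b}^j\texttt{a}^k$ are treated there and, as positions of \textsc{Goishi Hiroi}, by Abuku et al.~\cite{abuku}.
Duch\^ene et al.~\cite{duchene} studied related games with finitely many deletable powers.

In this study, we ask how often merging actually changes the value of a position.
For a random string of length $n$ over $q$ characters, we show that this happens with probability $O(n/q^2)$.
Thus Bouton's formula holds almost always when $q/\sqrt n\to\infty$, even though each character may occur nearly $\sqrt n$ times and the opponent can force many merges.
The bound has the right order when $q$ exceeds a constant multiple of $\sqrt n$.
For smaller alphabets, the formula fails with probability bounded away from zero at one of the lengths $n$ and $n-2$ at least.

Since the names of characters are irrelevant to the game, it is also natural to count positions up to renaming.
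Then all but a fraction $\Theta((\log n)^2/n)$ of the positions of length $n$ obey the formula, and the second player wins asymptotically half of those of even length.
In contrast, over $q$ characters the proportion of second-player wins, averaged over the lengths below $M\ge q$, is at most $7\log q/\log M$.

\section{Preliminary}

Let $[l,r]$ be the set of integers from $l$ to $r$, and let $\oplus$ denote the nim-sum, that is, binary addition without carries.
We write $s[i]$ for the $i$-th character of a string $s$, $s[I]$ for the substring on an interval $I$ of indices, and $\varepsilon$ for the empty string.
A \emph{run} is a maximal nonempty block of equal characters.
A run is a \emph{single} if its length is one, and is \emph{long} otherwise.
A string is \emph{proper} if it has no long run.
Let $\nu(s)$ be the nim-sum of the run lengths of $s$.

A random string is drawn uniformly from $\Sigma^n$, where $|\Sigma|=q\ge2$.
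All constants, including those in $O(\cdot)$ and $\Theta(\cdot)$, are absolute. We do not optimize them.

\section{The Rule of StrNim}

\begin{definition}[\cite{mys}]
In \strnim, two players take turns on a string.
A move deletes one substring of the form $c^k$, where $c$ is a character and $k\ge1$.
The player who faces $\varepsilon$ loses.
\end{definition}

The \emph{Grundy value} $\G(s)$ is the least nonnegative integer that is not the Grundy value of a string reachable from $s$ in one move.
The second player wins on $s$ iff $\G(s)=0$, and then $s$ is a \emph{$\PP$-position}.
If $s$ and $s'$ share no character, then $\G(ss')=\G(s)\oplus\G(s')$ by the Sprague--Grundy theorem (see~\cite{siegel}).

\begin{definition}
A string $s$ is \emph{Nim-like} if $\G(s)=\nu(s)$.
For a random string of length $n$ over $q$ characters, let $f(n,q)$ be the probability that it is not Nim-like, and $p(n,q)$ the probability that it is a $\PP$-position.
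\end{definition}

For example, a string whose runs have pairwise distinct characters is Nim-like.
On the other hand, the move $\texttt{a\underline{bb}a}\to\texttt{aa}$ preserves $\nu$, while no move preserves $\G$.

\section{Results}

We first give a deterministic sufficient condition for a string to be Nim-like, and then estimate how often it holds.
The condition uses the following measure of how much merging a string permits.
Let $\ell(u)$ be the least number of moves that reduce $u$ to $\varepsilon$, and let $\sigma(u)=|u|-\ell(u)\ge0$.
For example, $\sigma(\texttt{abcba})=2$.

\begin{lemma}\label{lem:sigma}
\begin{enumerate}[label=(\alph*),noitemsep]
\item If $u'$ is obtained from $u$ by deleting one character, then $\sigma(u)\ge\sigma(u')$.
If that character equals one of its neighbors, then $\sigma(u)\ge\sigma(u')+1$.
\item The indices of $u$ have a noncrossing partition into $|u|-\sigma(u)$ blocks such that $u$ is constant on each block.
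\end{enumerate}
\end{lemma}

\begin{proof}
(a) The deletion is a move, so $\ell(u)\le\ell(u')+1$.
If the character equals a neighbor, follow a shortest play on $u'$ and remove the extra character together with that neighbor. This gives $\ell(u)\le\ell(u')$.

(b) Take the sets of indices removed by the moves of a shortest play.
Suppose $i<j<i'<j'$, with $i,i'$ in one block and $j,j'$ in another.
Then each of the two blocks must be removed before the other, which is impossible.
\end{proof}

The number of noncrossing partitions of $[1,k]$ is the $k$-th Catalan number~\cite{kreweras}, which is at most $4^k$.

\subsection{Sparse strings}

Given $s$, let $t$ be the string formed by its singles, in order.
An index $r$ of $t$ is \emph{red} if $t[r]$ is the character of some long run of $s$, and \emph{white} otherwise.
For an integer $R\ge0$, put
\[
 I_r(R)=[r-R,r+R]\cap[1,|t|],\qquad
 w_r(R)=\#\{\text{red indices in }I_r(R)\}+\sigma\bigl(t[I_r(R)]\bigr).
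\]
A long run is \emph{final} if no later long run has the same character.

\begin{definition}
A string $s$ is \emph{sparse} if it satisfies the following.
\begin{enumerate}[label=(S\arabic*),noitemsep]
\item The string $t$ is proper.
\item Whenever the $r$-th single and a long run have the same character, and exactly $d$ singles lie strictly between them, $w_r(R)\le R/100$ holds for all $R\ge d$.
\item Each non-final long run can be assigned a \emph{guard}: a final long run of the same length, lying between it and the next long run of its character. Distinct runs have distinct guards.
\end{enumerate}
\end{definition}

For example, $\texttt{aacbbdaac}$ is sparse, since $t=\texttt{cdc}$ has no red index and $\texttt{bb}$ guards the first $\texttt{aa}$.

On a proper string of even length, the second player wins by restoring properness after every move~\cite[Theorem~6]{mys}.
We refine that strategy so that each red single disappears before it can touch a long run of its character.
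The difficulty is that the first player can force replies by causing merges. The term $\sigma$ accounts for these.

Consider the game on $t$ alone, where $t$ is proper and $|t|$ is even.
Indices and distances always refer to the original $t$, and an undeleted index is a \emph{survivor}.
A survivor is \emph{removable} if deleting it leaves a proper string.
It is \emph{cheap} if it is red, or if it has the same character as the nearest white survivor on its left or on its right.
A \emph{round} consists of a move of the first player, deleting an index $x$, and the following reply.
\begin{description}[topsep=4pt]
\item[Reply] Delete a cheap removable survivor nearest to $x$. If there is none, delete the last survivor.
\end{description}
If deleting $x$ destroys properness, then both former neighbors of $x$ are cheap and removable.
Otherwise the last survivor is removable.
Hence every round ends with a proper string of even length.

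\begin{lemma}\label{lem:clean}
Let $r$ be red, and suppose that $w_r(R)\le R/100$ for all $R\ge d$.
At the end of every round that $r$ survives, at most $R/4$ indices of $I_r(R)$ have been deleted, for all $R\ge d$.
\end{lemma}

\begin{proof}
Write $I(R)=I_r(R)$. Since $w_r(d)\ge1$, we have $d\ge100$.
We use induction on the number of rounds.
Suppose that the bounds hold after $k-1$ rounds and that $r$ survives round $k$.
At every moment of the first $k$ rounds and for every $R\ge d$,
\begin{equation}\label{eq:intact}
 \#\{\text{deleted or red indices in }I(R)\}\le R/4+2+R/100<R/3 .
\end{equation}
We derive two facts, valid at all these moments and for all $R\ge d$.

\emph{(i) For $y\in I(R)$, the nearest survivor and the nearest white survivor on either side of $y$ lie in $I(2R)$, if they exist.}
If $r+2R\le|t|$, then $[r+R+1,r+2R]$ contains a white survivor, by \eqref{eq:intact} applied to $2R$.
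Otherwise every index to the right of $y$ is in $I(2R)$.
The left side is symmetric.

\emph{(ii) If the first player has just deleted $x\in I(R)$, then $I(2R)$ contains a cheap removable survivor.}
If the current string is not proper, a former neighbor of $x$ will do, by (i).
Assume that it is proper.
Let $r=y_0<y_1<\cdots$ be the survivors from $r$ onward, and let $y_j$ be the first removable one.
For $i<j$, the survivor $y_i$ has two neighbors, and their characters are equal.
Hence $y_i$ is red for every even $i\le j$.
If $y_j$ is white, then $j$ is odd, $y_{j-1}$ is red, and the survivor just before $y_{j-1}$ has the same character as $y_j$.
So $y_j$ is cheap whatever its color.

Suppose that $y_j>r+R$.
The interval $[r+1,r+R]$ contains $\lfloor R/2\rfloor\ge R/3$ disjoint pairs of consecutive indices.
By \eqref{eq:intact}, one pair consists of white survivors.
This is impossible, since every second member of $y_0,\dots,y_j$ is red.
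Thus $y_j\in I(R)$, which proves (ii).

Applying (ii) with a large radius shows that all of the first $k$ replies are cheap.
Now fix $R\ge d$, and consider one of these rounds in which an index of $I(R)$ is deleted.
Either its reply is in $I(R)$, or $x\in I(R)$ and the reply is within distance $3R$ of $x$ by (ii).
In both cases the reply is in $I(4R)$.

We count the replies in $I(4R)$.
The red ones are at most as many as the red indices of $I(8R)$.
By (i), each white one has, when deleted, an equal neighbor in the string of white survivors of $I(8R)$.
Delete from $t[I(8R)]$ first all red indices, and then the white indices deleted in the play, in the order of the play.
Lemma~\ref{lem:sigma}(a) shows that there are at most $\sigma(t[I(8R)])$ white replies in $I(4R)$.
Therefore at most $w_r(8R)$ rounds affect $I(R)$, and they delete at most $2w_r(8R)\le16R/100<R/4$ indices.
\end{proof}

\begin{theorem}\label{thm:sparse}
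Every sparse string is Nim-like.
\end{theorem}

\begin{proof}
Let $b=|t|\bmod2$ and let $h$ be the nim-sum of the lengths of the long runs, so that $\nu(s)=b\oplus h$.
Let $s'=s\,z_1^bz_2^h$, where $z_1$ and $z_2$ are new characters.
Since $\G(s')=\G(s)\oplus\nu(s)$, it suffices to show that $s'$ is a $\PP$-position.
If $b=1$, append $z_1$ to $t$ as a white single. Now $|t|$ is even, and no $w_r(R)$ has changed.
Treat $z_2^h$ as one more final long run, even if $h\le1$.

Call what remains of a run of $s'$ a \emph{piece}.
A piece keeps its type, single or long, throughout the play.
The second player answers as follows.
\begin{itemize}[noitemsep]
\item If a single is deleted, use the above reply on $t$.
\item If a non-final long run or its guard is shortened, shorten the other to the same length.
\item On the remaining long runs, restore the nim-sum to zero by Bouton's strategy. This nim-sum is zero initially, because each guard cancels the run it guards.
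\end{itemize}
We claim that, initially and after each answer, any two nonempty pieces of the same character have a nonempty piece between them.
While this holds, the runs of the current string are exactly the nonempty pieces.
So the next move shortens just one piece, and the prescribed answer exists and is legal.

For two singles, the claim holds because the survivors of $t$ form a proper string.
For two long pieces, the left one is non-final, and its guard is nonempty and lies between them.
Finally, consider the $r$-th single and a long piece of its character, with originally $d$ singles between them.
By (S2) we have $d\ge100$. These singles lie in $I_r(d)$, so at most $d/4$ of them have been deleted, by Lemma~\ref{lem:clean}.
This proves the claim. The second player always has an answer, and wins.
\end{proof}

For example, $\G(\texttt{aacbbdaac})=3$.
Proper strings and strings whose runs have pairwise distinct characters are sparse, so Theorem~\ref{thm:sparse} extends both \cite[Theorem~6]{mys} and Bouton's theorem.

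\subsection{Large alphabets}

\begin{theorem}\label{thm:upper}
For all $n\ge1$ and $q\ge2$, a random string is sparse with probability $1-O(n/q^2)$.
In particular, $f(n,q)=O(n/q^2)$.
\end{theorem}

\begin{proof}
We may assume $q\ge3$.
A run of length at least three occurs with probability at most $n/q^2$.
Condition on the sequence of run lengths, all at most two.
Let $m$ be the number of long runs, and put $\theta=m/(q-2)$.
We show that sparseness fails with conditional probability $O(\theta)$.
This suffices, since the expected number of long runs is at most $n/q$.
If $m=0$, the string is sparse, and if $\theta>2^{-2000}$, the bound is trivial.
So we assume
\[
 1/(q-2)\le\theta\le2^{-2000}.
\]

The characters of the runs are uniformly distributed, subject to adjacent runs being different.
Hence, given the characters of any set of runs, another run has a prescribed character with probability at most $1/(q-2)$.
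This is clear when all other runs are given, and follows in general by averaging.

\emph{Condition (S1).}
Consecutive singles can have the same character only if a long run lies between them.
There are at most $m$ such pairs, so (S1) fails with probability at most $\theta$.

\emph{Condition (S2).}
Fix a long run and a single, say the $r$-th, with $d$ singles between them.
Their characters agree with probability at most $1/(q-2)$.
Condition on the characters of this single and of all long runs, and suppose that the two agree.
Let $R\ge200$. If $w_r(R)>R/100$, then one of the following occurs.
\begin{itemize}
\item More than $R/400$ indices of $I_r(R)\setminus\{r\}$ are red.
A union bound over subsets bounds the probability by $2^{2R}\theta^{R/400}$.
\item We have $\sigma(t[I_r(R)])>R/400$.
By Lemma~\ref{lem:sigma}(b), $t$ is constant on the blocks of a noncrossing partition of $I_r(R)$ with fewer than $|I_r(R)|-R/400$ blocks.
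For a fixed partition, first reveal one representative of each block, using $r$ for its own block.
More than $R/400$ other indices must then match their representatives.
The total probability is at most $4^{2R+1}\theta^{R/400}$.
\end{itemize}
Since $\theta^{1/400}\le1/32$, the two bounds add up to at most $5\cdot2^{-R}$.
If $d\ge200$, summing over $R\ge d$ gives $10\cdot2^{-d}$. If $d<200$, we use the bound $1$.
For each long run and each $d$ there are at most two choices of $r$.
Thus (S2) fails with probability at most
\[
 2\theta\Bigl(200+\sum_{d\ge200}10\cdot2^{-d}\Bigr)\le402\,\theta .
\]

\emph{Condition (S3).}
Number the long runs $1,\dots,m$.
Write an opening bracket for each non-final one and a closing bracket for each final one, and match brackets in the usual way.
Let $i$ be non-final, and let $i+d$ be the next long run of its character.
If at least half of $i,\dots,i+d-1$ are final, the bracket of $i$ is closed before $i+d$, and we take its match as its guard.
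These guards are distinct, and all long runs have length two.

So, if (S3) fails, there are long runs $i$ and $i+d$ of the same character with at least $\lfloor d/2\rfloor$ non-final long runs strictly between them.
Reveal the characters of the long runs from right to left.
Each is non-final with conditional probability at most $\theta$, and $i$ matches $i+d$ with conditional probability at most $1/(q-2)$.
Thus (S3) fails with probability at most
\[
 \frac{m}{q-2}\sum_{d\ge1}2^{d-1}\theta^{\lfloor d/2\rfloor}\le2\theta . \qedhere
\]
\end{proof}

\begin{corollary}\label{cor:winner}
Let $n\ge1$. If $n$ is odd, then $p(n,q)=O(n/q^2)$. If $n$ is even, then
\[
 p(n,q)=\frac{1+(1-2/q)^{n-1}}{2}+O(n/q^2).
\]
\end{corollary}

\begin{proof}
Let $m$ be the number of indices $i$ with $s[i]=s[i+1]$.
With probability $1-O(n/q^2)$, the string is Nim-like and all its runs have length at most two.
Then $\G(s)=(n\bmod2)+2(m\bmod2)$.
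The variable $m$ is binomial with parameters $n-1$ and $1/q$, so it is even with probability $(1+(1-2/q)^{n-1})/2$.
\end{proof}

For example, if $q=n$ is even, the probability that the second player wins tends to $(1+e^{-2})/2\approx0.568$.

\subsection{Sharpness of the threshold}

The move $\texttt{abba}\to\texttt{aa}$ alone shows that Theorem~\ref{thm:upper} has the right order.

\begin{theorem}\label{thm:lower}
There are constants $c,K>0$ such that the following hold for all $n\ge4$ and $q\ge2$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item $f(n,q)+f(n-2,q)\ge c\min\{1,n/q^2\}$.
\item $f(n,q)+f(n-2,q)\ge1-38q/\sqrt n$.
\item If $q\ge K\sqrt n$, then $f(n,q)\ge cn/q^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $s\in\Sigma^n$, let $X(s)$ count the triples of consecutive runs of lengths $1,2,1$ whose outer runs have the same character.
For $s'\in\Sigma^{n-2}$, let $Y(s')$ count the runs of length two.
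Deleting the middle run of a marked triple of $s$ gives a string $s'$ with a marked run of length two.
Each marked $s'$ arises in exactly $q-1$ ways.
Since $\nu(s)=\nu(s')$ and $\G(s)\ne\G(s')$, at least one of $s$ and $s'$ is not Nim-like.
Let $\chi$ be the indicator of not being Nim-like.
Averaging over all marked strings $s$, we obtain
\begin{equation}\label{eq:edge}
 1\le\frac{\E[X\chi]}{\E X}+\frac{\E[Y\chi]}{\E Y},
\end{equation}
where the expectations are over $\Sigma^n$ and $\Sigma^{n-2}$, respectively.

Each of $n-3$ indices starts a run of length two with probability at least $q^{-1}(1-1/q)^2$.
Hence
\[
 \E Y\ge\frac{n}{16q},\qquad \E X=\frac{q-1}{q^2}\,\E Y\ge\frac{n}{32q^2}.
\]
Both $X$ and $Y$ are sums of indicators, of which the $i$-th depends only on the characters with indices in $[i-1,i+4]$.
Each indicator is correlated with at most $11$ indicators, including itself.
So $\Var X\le11\,\E X$ and $\Var Y\le11\,\E Y$, and
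\[
 \alpha:=\frac{\Var X}{(\E X)^2}\le\frac{352q^2}{n},\qquad
 \beta:=\frac{\Var Y}{(\E Y)^2}\le\frac{176q}{n}.
\]
Apply the Cauchy--Schwarz inequality in \eqref{eq:edge}, first to $X,Y$ and then to $X-\E X,Y-\E Y$. This gives
\begin{align}
 1&\le\sqrt{f(n,q)(1+\alpha)}+\sqrt{f(n-2,q)(1+\beta)},\label{eq:cs1}\\
 1&\le f(n,q)+f(n-2,q)+\sqrt\alpha+\sqrt\beta.\label{eq:cs2}
\end{align}
One term of \eqref{eq:cs1} is at least $1/2$, which implies (a). Inequality \eqref{eq:cs2} implies (b).
By Theorem~\ref{thm:upper}, $f(n-2,q)(1+\beta)=O(n/q^2+1/q)$.
This is at most $1/4$ if $q\ge K\sqrt n$ and $K$ is large.
Then \eqref{eq:cs1} gives $f(n,q)\ge1/(4+4\alpha)$, which implies (c).
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower}(a) locate the threshold.

\begin{corollary}
Let $q=q(n)\ge2$. Then $f(n,q)+f(n-2,q)\to0$ iff $q/\sqrt n\to\infty$.
\end{corollary}

\subsection{Positions up to renaming}

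Two strings have the same \emph{pattern} if a bijective renaming of characters turns one into the other.
For example, $\texttt{abba}$ and $\texttt{caac}$ have the same pattern.
Both $\G$ and $\nu$ depend only on the pattern.
With no restriction on the alphabet, the patterns of length $n$ correspond to the partitions of $[1,n]$, and their number is the Bell number $B_n$.

\begin{theorem}
As $n\to\infty$, the proportion of patterns of length $n$ that are not Nim-like is $\Theta((\log n)^2/n)$.
The proportion of $\PP$-positions tends to $1/2$ along even $n$, and to $0$ along odd $n$.
\end{theorem}

\begin{proof}
We use Stam's urn model~\cite{stam}.
Choose $Q\ge1$ with $\Pr[Q=q]=q^n/(e\,q!\,B_n)$, and then a random string of length $n$ over $Q$ characters.
Its pattern is uniformly distributed.
Dobi\'nski's formula $B_k=e^{-1}\sum_{q\ge1}q^k/q!$ for $k\ge1$ and the estimate $B_{k+1}/B_k\sim k/\log k$ (see~\cite[Chapters~II and~VIII]{fs}) give
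\[
 \E Q=\frac{B_{n+1}}{B_n}=o(n),\qquad
 n\,\E[Q^{-2}]=\frac{nB_{n-2}}{B_n}\sim\frac{(\log n)^2}{n}.
\]
The upper bound follows from Theorem~\ref{thm:upper}, whose bound is trivial for $Q=1$.
Moreover, $\Pr[Q<K\sqrt n]\le(K\sqrt n)^n/B_n$, which is exponentially small because $\log B_n\sim n\log n$.
So the lower bound follows from Theorem~\ref{thm:lower}(c).
Finally, $Q\to\infty$ and $Q/n\to0$ in probability.
Hence the bounded variable $(1-2/Q)^{n-1}$ tends to zero in mean, and Corollary~\ref{cor:winner} gives the second statement.
\end{proof}

\subsection{Small alphabets}

Below the threshold we have no formula for $\G$, but we can still bound the proportion of $\PP$-positions.
For suffix-removal games in which the last character can always be removed, Inoue and Inazu~\cite[Exercise~1.8]{inoue} note that the proportions at two consecutive lengths add up to at most one.
In \strnim, nearly the same bound holds for almost $\log_q n$ consecutive lengths.

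\begin{theorem}\label{thm:density}
For all $n\ge0$, $k\ge1$ and $q\ge2$,
\[
 \sum_{j=0}^{k}p(n+j,q)\le1+3\sqrt{\frac{q^{k-1}}{n+1}} .
\]
\end{theorem}

\begin{proof}
Choose uniformly and independently a string of length $n$, one of its $n+1$ factorizations $uv$, and a character $a$.
Let $s_j=ua^jv$.
There is a move from $s_j$ to $s_i$ whenever $i<j$, so at most one of $s_0,\dots,s_k$ is a $\PP$-position (this is \cite[Lemma~2]{mys}).
We show that each $s_j$ is almost uniformly distributed.

The string $s_0$ is uniform.
For $j\ge1$ and $s\in\Sigma^{n+j}$, let $Z(s)$ be the number of intervals of length $j$ on which $s$ is constant.
Under the uniform distribution, $Z$ has mean $\mu_j=(n+1)q^{1-j}$, and
\[
 \Pr[s_j=s]=\frac{Z(s)}{(n+1)q^{n+1}}=q^{-(n+j)}\,\frac{Z(s)}{\mu_j}.
\]
Disjoint intervals are independent.
Two overlapping intervals at offset $i$ are both constant with probability $q^{1-j-i}$.
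Thus $\Var Z\le\mu_j(1+2\sum_{i\ge1}q^{-i})\le3\mu_j$, and
\[
 p(n+j,q)-\Pr[\G(s_j)=0]\le\tfrac12\,\E\,|1-Z/\mu_j|\le\tfrac12\sqrt{3/\mu_j}.
\]
Summing over $j$ proves the theorem, since $\frac{\sqrt3}{2}(1-q^{-1/2})^{-1}<3$.
\end{proof}

The constant $1$ is best possible.
For example, let $n$ be even, $q=\lceil n^{2/3}\rceil$ and $k=2$.
By Corollary~\ref{cor:winner}, the three terms tend to $1/2$, $0$ and $1/2$.

\begin{corollary}
For $M\ge q\ge2$, we have $\displaystyle\frac1M\sum_{n=0}^{M-1}p(n,q)\le\frac{7\log q}{\log M}$.
\end{corollary}

\begin{proof}
Let $k=\lfloor\log_qM\rfloor$, and sum the inequality of Theorem~\ref{thm:density} over $n\in[0,M-1]$.
Each length in $[k,M-1]$ is counted $k+1$ times.
Since $q^{k-1}\le M/2$ and $k(k+1)\le\frac32\cdot2^k\le\frac32M$,
\[
 (k+1)\sum_{n=0}^{M-1}p(n,q)\le k(k+1)+M+6\sqrt{q^{k-1}M}<7M .
\]
The claim follows from $k+1>\log M/\log q$.
\end{proof}

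\section{Conclusion}

We showed that Bouton's formula gives the Grundy value of almost every \strnim{} position when the alphabet is much larger than the square root of the length, and that it fails with non-vanishing probability at one of the lengths $n$ and $n-2$ otherwise.
Over a fixed alphabet, the first player wins almost always, on average over lengths.
We do not know whether a corrected formula holds when $q$ is of order $\sqrt n$, or whether $p(n,q)\to0$ for fixed $q$ without averaging.

\end{document}
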